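\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Running Time of Consistent Sparse K-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For data with bounded coordinates, the exact solution of sparse K-means is risk consistent, uniformly over distributions, whenever $\log p=o(n)$. We ask how much of this guarantee an efficient algorithm can keep. Fix the number of clusters $K\ge2$ and the $\ell_1$ budget $s>1$. We prove that a uniformly consistent polynomial-time estimator exists for $p=\lceil n^a\rceil$, with any given rational $a>0$, if and only if the clique problem is fixed-parameter tractable in a randomized, nonuniform sense. For $p=n^{o(1)}$, such an estimator exists unconditionally. Under the randomized Gap Exponential Time Hypothesis we also determine the trade-off between time and risk. For $t$ between a constant and $\sqrt p$, the smallest worst-case excess risk attainable in time $p^t$ has order $(s-1)^2/(st)$, up to factors depending on $K$, however many observations are available.

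\medskip
\noindent{\bf Keywords:} computational lower bound; excess risk; Gap-ETH; parameterized complexity; risk consistency; sparse K-means clustering.
\end{abstract}

\section{Introduction}\label{sec:intro}

When only a few of many features carry cluster structure, it is natural to learn feature weights together with the clusters. The sparse K-means method of \citet{witten} does so by maximizing a weighted between-cluster sum of squares. For observations $X_1,\ldots,X_n\in\mathbb R^p$ and the squared Euclidean distance, the problem is
\begin{equation}\label{eq:skm}
\begin{aligned}
\max_{\bw,\,A=(a_1,\ldots,a_K)}\quad&\frac1n\sum_{i=1}^n\Bigl(\|X_i-\bar X\|_{\bw}^2-\min_{a\in A}\|X_i-a\|_{\bw}^2\Bigr)\\
\textrm{s.t.}\qquad&\|\bw\|_2\le1,\quad\|\bw\|_1\le s,\quad\bw\ge0,
\end{aligned}
\end{equation}
where $\|x\|_{\bw}^2=\sum_jw_jx_j^2$.

\citet{kim} showed that, for bounded coordinates, the global maximizer of \eqref{eq:skm} is risk consistent when $\log p/n\to0$. They caution that the dimension may still matter through the difficulty of the optimization. Hardness of exact optimization would not settle this point. Ordinary K-means is NP-hard for $K=2$, and is even W[1]-hard in the dimension \citep{exact}. Yet it can be solved to relative error $\epsilon$ in time $2^{\tilde O(K/\epsilon)}\mathrm{poly}(n,p)$ \citep{feldman}, so letting $\epsilon$ decrease slowly gives a vanishing optimization error in polynomial time.

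The closest lower bounds that we know of do not rule out polynomial-time consistency either. \citet{cohenaddad} and \citet{karthik} showed, under exponential time hypotheses, that the factor $2^{\tilde O(K/\epsilon)}$ is nearly optimal, but this factor does not involve $p$. \citet{bandyapadhyay} studied the parameterized complexity of exact feature selection for clustering categorical data. For sparse Gaussian mixtures there is good evidence of a gap between statistical and computational limits \citep{fan,brennan,loffler}, but polynomially more observations close that gap.

In this paper, we show that sparse K-means has a computational barrier that more data cannot remove. Fix $K\ge2$ and $s>1$. First, polynomial-time consistency over all distributions with bounded coordinates is, already for $p=\lceil n^{0.01}\rceil$, equivalent to randomized fixed-parameter tractability of the clique problem. It is possible when $\log p=o(\log n)$. Second, under the Gap Exponential Time Hypothesis (Gap-ETH), guaranteeing excess risk $\epsilon$ takes time $p^{\Theta(1/\epsilon)}$ for small $\epsilon\ge p^{-1/2}$. Thus the base of the exponential is $p$, where for ordinary K-means it is free of $p$.

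Both lower bounds use a distribution with $K$ heavy atoms and a small amount of mass near the boundary between two of them. The atoms fix the centers, so the weights must be chosen to separate the boundary mass. For the sharp bound, we encode a constraint satisfaction problem in random features. Selecting the best of $p$ such features multiplies the gap in risk by $\log p$, which turns $2^{1/\epsilon}$ into $p^{1/\epsilon}$. Random norm embeddings have been used in other hardness proofs \citep{regev,bhattiprolu}. The matching algorithm combines Maurey's sampling method \citep{pisier} with a margin inequality that every optimal partition satisfies.

Section \ref{sec:main} presents the results, Section \ref{sec:discussion} examines their assumptions and limitations, and the Appendix contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Notations and Assumptions}

We fix an integer $K\ge2$ and rational numbers $s>1$ and $M>0$, and put
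\[
\kappa=\frac{(s-1)^2}{s},\qquad \cW=\{\bw\in\mathbb R^p:\bw\ge0,\ \|\bw\|_2\le1,\ \|\bw\|_1\le s\}.
\]
The observations are independent copies of a random vector $X$ with mean $\mu$. For $\theta=(\bw,A)$, where centers may be repeated, let $G_n(\theta)$ be the objective of \eqref{eq:skm} and let
\[
G(\theta)=\E\Bigl[\|X-\mu\|_{\bw}^2-\min_{a\in A}\|X-a\|_{\bw}^2\Bigr],\qquad V(\bw)=\max_AG(\bw,A).
\]
The risk in \citet{kim} is $R=-G$, so the excess risk is $\cE(\theta)=\max_{\cW}V-G(\theta)$. The letter $C$ denotes absolute constants. Our only statistical assumption is their first one.
\begin{itemize}
\item[(A1)] $X\in[-M,M]^p$ almost surely.
\end{itemize}
Let $\Theta$ be the set of $\theta$ with $\bw\in\cW$ and all centers in $[-M,M]^p$. It contains maximizers of both $G$ and $G_n$.

An \emph{estimator} is a randomized Turing machine that reads the observations to any precision it chooses and returns a feasible $\hat\theta$ with rational entries. It need not attempt to solve \eqref{eq:skm}. Polynomial time means time polynomial in $n$ and $p$. An estimator is \emph{uniformly consistent} along $p=p(n)$ if $\sup\Prob(\cE(\hat\theta)>\epsilon)\to0$ for each $\epsilon>0$, where the supremum is over all distributions satisfying (A1).

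We use two standard conjectures from complexity theory.
\begin{itemize}
\item[(C1)] There is no constant $b$ such that, for every $k$, some randomized algorithm decides whether an $N$-vertex graph has a $k$-clique in time $O_k(N^b)$, with error probability at most $1/3$.
\item[(C2)] For some $\delta_0\in(0,1)$, no randomized algorithm with running time $O(2^{\delta_0m})$ and error probability at most $1/3$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses.
\end{itemize}
(C1) is the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$ \citep{downey}, for randomized algorithms that may depend on $k$. (C2) is the randomized form of Gap-ETH \citep{dinur16,manurangsi}, and it is the stronger of the two.

\subsection{Running time for Euclidean distance}

We first record what is possible when time is unlimited.

\begin{lemma}\label{lem:unif}
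Under (A1), for $0<u<1$, with probability at least $1-u$,
\[
\sup_{\theta\in\Theta}|G_n(\theta)-G(\theta)|\le CKsM^2\sqrt{\frac{\log(2p/u)}{n}}.
\]
\end{lemma}

The proof follows that of Theorem 1 in \citet{kim}. Their bound on the Rademacher complexity drops a supremum over $\bw$ at one step. We keep that supremum, at the cost of a factor $\sqrt{\log(2p)}$. Their conclusion is unaffected: the exact solution of \eqref{eq:skm} is uniformly consistent when $\log p/n\to0$. Our first theorem, which assumes no conjecture, says exactly when this can be achieved efficiently.

\begin{theorem}\label{thm:equiv}
For each fixed $K\ge2$ and $s>1$, the following are equivalent.
\begin{itemize}
\item[(a)] Some polynomial-time estimator is uniformly consistent along every sequence with $\log p/n\to0$.
\item[(b)] For some rational $a>0$, some polynomial-time estimator is uniformly consistent along $p=\lceil n^a\rceil$.
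\item[(c)] (C1) is false.
\end{itemize}
\end{theorem}

A complexity assumption is therefore unavoidable in any proof that efficient consistency fails. Under (C2) we can also measure the risk that remains.

\begin{theorem}\label{thm:lower}
Assume (C2). There is $c>0$, depending only on $\delta_0$, for which the following holds. Let $t=t(p)$ be positive integers, computable in time $O(p)$, such that $t(p)\le\sqrt p$ and $t(p+1)\le2t(p)$ for large $p$. Then no estimator with running time $O(p^t)$ satisfies
\[
\Prob\Bigl(\cE(\hat\theta)\le\frac{c}{K^3}\,\frac{\kappa M^2}{t}\Bigr)\ge\frac23
\]
for all large $p$ and all distributions satisfying (A1). This holds even if the estimator may request as many observations as it wishes.
\end{theorem}

The next theorem shows that the dependence on both $t$ and $s$ is sharp.

\begin{theorem}\label{thm:upper}
There is a deterministic estimator that, given an integer $1\le t\le p$ with $p\ge s/\kappa$, runs in time $O(n^Cp^{CKt})$ and has the following property. Under (A1), with probability at least $1-u$,
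\[
\cE(\hat\theta)\le CK^2\,\frac{\kappa M^2}{t}+CKsM^2\sqrt{\frac{\log(2p/u)}{n}}.
\]
\end{theorem}

To compare the two theorems, apply Theorem \ref{thm:upper} with $n=p^2$ and with $t$ replaced by a small multiple of $t/K$. For $CK\le t\le\sqrt p$ and large $p$, it gives excess risk at most $CK^3\kappa M^2/t$ in time $p^t$, with probability at least $2/3$. For fixed $K$, this matches Theorem \ref{thm:lower}.

\begin{corollary}\label{cor:threshold}
If $\log p/\log n\to0$, some polynomial-time estimator is uniformly consistent, and under (A1) its excess risk tends to zero almost surely. Under (C1), no polynomial-time estimator is uniformly consistent along $p=\lceil n^a\rceil$, for any rational $a>0$.
\end{corollary}
\begin{proof}
Append zero coordinates to reach dimension $p'=\max\{p,\lceil\log n\rceil\}$. Apply Theorem \ref{thm:upper} with $t=\lceil\log n/\log p'\rceil$ and $u=n^{-2}$, and delete the added coordinates from the output, which cannot decrease $G$. We have $t\to\infty$ and $(p')^t\le np'$, so the first claim follows, using the Borel--Cantelli lemma. The second claim is contained in Theorem \ref{thm:equiv}.
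\end{proof}

Two examples under (C2) show the size of the gap. When $p=n$, the time needed to attain the rate $\sqrt{\log n/n}$ of Lemma \ref{lem:unif} is $\exp(\Theta(\sqrt{n\log n}))$. When $n=p^{\lceil\log_2p\rceil}$, the exact solution has excess risk at most $n^{-1/2+o(1)}$, whereas the best worst-case rate in polynomial time is $1/\sqrt{\log n}$.

\subsection{Running time for general distance}

For general coordinatewise dissimilarities $d_j$, \citet{kim} optimize over a family $\Pi$ of partitions $\cP=\{C_1,\ldots,C_K\}$, with population objective
\begin{equation}\label{eq:general}
\sum_{j=1}^pw_j\Bigl(\E d_j(X_1,X_2)-\sum_{l=1}^K\frac{\E[d_j(X_1,X_2)\mathbb I(X_1,X_2\in C_l)]}{\Prob(X\in C_l)}\Bigr).
\end{equation}
For Euclidean Voronoi partitions whose cells have probability bounded below, they obtain risk consistency when $p/n\to0$. Our lower bounds persist under these restrictions.

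\begin{corollary}\label{cor:general}
Let $d_j(x,x')=(x_j-x_j')^2$. Suppose that $\Pi$ contains every Euclidean Voronoi partition whose $K$ cells each have probability at least $1/(2K)$. Then Theorem \ref{thm:lower} (under (C2)) and the second claim of Corollary \ref{cor:threshold} (under (C1)) hold for the excess risk defined by \eqref{eq:general} over $\cW\times\Pi$. They hold even if only the time spent computing $\hat\bw$ is counted.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We discuss which parts of the setting create the barrier, and what our bounds leave open.

First, the barrier needs both $s>1$ and the coordinatewise form of (A1). The function $V$ is convex, so for $s\le1$ some optimal weight vector has a single nonzero entry. The same holds in the sample, and \eqref{eq:skm} reduces to $p$ one-dimensional problems, each solvable by dynamic programming.

Suppose instead that (A1) is strengthened to $\|X\|_2\le M$. Use half of the sample to keep the $\lceil\log n\rceil$ coordinates with the largest empirical second moments. The vector of these moments has mean squared Euclidean error $O(M^4/n)$, and its entries sum to at most $M^2$. Hence the largest variance of a discarded coordinate is at most $M^2/\log n+O_P(M^2/\sqrt n)$, and discarding costs at most $s$ times this amount. Applying Corollary \ref{cor:threshold} to the other half gives a uniformly consistent polynomial-time estimator for every $p$. So the relaxation from a ball to a cube, which costs little statistically, is what makes consistency computationally hard.

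Second, our lower bounds concern the worst case over (A1), the class for which \citet{kim} state their risk bound. They do not show that any particular mixture model is hard. The constants in our trade-off are of order $K^{-3}$ and $K^3$, and we have not determined the correct dependence on $K$. The lower bound also does not cover $t>\sqrt p$.

\section{Appendix: Proofs}\label{sec:proofs}

Rescaling the data by a factor multiplies all risks by its square. We therefore take $M=2K$ in the lower bounds and $M=1$ in the upper bounds.

\subsection{Proofs of the lower bounds}

Write $\bw=(w_0,\bv)$ with $\bv\in\mathbb R^{p-1}$. Let $Y$ be a random vector in $[-1,1]^{p-1}$ with $\E Y=0$, and let $0<\eta\le1/(18K)$. Put $\bu=(1,\frac12,\ldots,\frac12)$ and $z_l=2l-3$ for $1\le l\le K$. Both reductions use the distribution
\begin{equation}\label{eq:model}
X=\begin{cases}z_l\bu&\text{with probability }(1-\eta)/K,\quad l=1,\ldots,K,\\ (0,Y)&\text{with probability }\eta,\end{cases}
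\end{equation}
which satisfies (A1) with $M=2K$. Define
\[
A_0=(z_1\bu,\ldots,z_K\bu),\qquad H(\bw)=G(\bw,A_0),\qquad F(\bv)=\E|\langle\bv,Y\rangle|.
\]

\begin{lemma}\label{lem:embed}
There is $\alpha\in[1/2,2K^2]$, depending only on $K$ and $\eta$, such that for all $\bw\in\cW$,
\[
H(\bw)=\alpha\Bigl(w_0+\frac{\|\bv\|_1}{4}\Bigr)+\eta F(\bv),\qquad H(\bw)\le V(\bw)\le H(\bw)+18Ks\eta^2.
\]
\end{lemma}
\begin{proof}
Let $D=\|\bu\|_{\bw}^2=w_0+\|\bv\|_1/4\le s$. We may assume $D>0$. We have
\[
\|(0,Y)-z\bu\|_{\bw}^2=\|(0,Y)\|_{\bw}^2-z\langle\bv,Y\rangle+z^2D.
\]
Since $|\langle\bv,Y\rangle|\le4D$, the real minimizer $z$ lies in $[-2,2]$. The minimum over $z_1,\ldots,z_K$ is therefore attained at $z=\pm1$, and equals $\|(0,Y)\|_{\bw}^2-|\langle\bv,Y\rangle|+D$. Let $m_1$ and $m_2$ be the averages of $z_l$ and $z_l^2$. As $\mu=(1-\eta)m_1\bu$, the formula for $H$ holds with
\[
\alpha=(1-\eta)m_2-(1-\eta)^2m_1^2-\eta.
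\]
Here $m_1=K-2$ and $m_2-m_1^2=(K^2-1)/3\ge1$, so $1-2\eta\le\alpha\le2K^2$.

For the upper bound on $V$, let $\mathrm{dist}$ denote distance in $\|\cdot\|_{\bw}/\sqrt D$, and let $W(A)=\E\,\mathrm{dist}^2(X,A)$. It suffices to show that $W(A)\ge W(A_0)-18K\eta^2$ for every $A$. Put $r=\max_l\mathrm{dist}(z_l\bu,A)$. The atoms $z_l\bu$ contribute at least $r^2/(2K)$ to $W(A)$ and nothing to $W(A_0)$. Also $\|(0,Y)\|_{\bw}^2\le4D$, so $\mathrm{dist}((0,Y),A_0)\le3$.

If $r\ge1$, then $W(A)\ge1/(2K)\ge9\eta\ge W(A_0)$. If $r<1$, the $K$ atoms have distinct nearest centers, because their mutual distances are at least 2. Every center is then within $r$ of an atom, and hence
\[
\mathrm{dist}^2((0,Y),A)\ge\mathrm{dist}^2((0,Y),A_0)-6r.
\]
Thus $W(A)-W(A_0)\ge r^2/(2K)-6\eta r\ge-18K\eta^2$.
\end{proof}

If $\cE(\hat\theta)\le\epsilon$, then $V(\hat\bw)\ge\max_{\cW}H-\epsilon$. This is the only property of $\hat\theta$ that we use. By Lemma \ref{lem:embed}, it implies
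\begin{equation}\label{eq:transfer}
H(\hat\bw)\ge\max_{\cW}H-\epsilon-18Ks\eta^2.
\end{equation}
We also need an inequality expressing the constraints. For $\bw\in\cW$, put $\rho=\min\{\|\bv\|_1,s-1\}$. Then $\|\bv\|_1\le\rho+(1-w_0)$ and $1-w_0\ge\|\bv\|_2^2/2$. Hence, for $0\le\beta\le\alpha$,
\begin{equation}\label{eq:budget}
\alpha w_0+\beta\|\bv\|_1\le\alpha+\beta\rho-\frac{\alpha-\beta}{2}\|\bv\|_2^2.
\end{equation}
Below, $\eta$ is rational and $Y$ is uniform on an explicit list of polynomially many rational vectors. So $H(\hat\bw)$ can be computed exactly in polynomial time. Observations from \eqref{eq:model} can be simulated by truncated rejection sampling, with negligible total error.

\begin{restated}{Theorem \ref{thm:equiv}, (b)$\Rightarrow$(c)}
If a polynomial-time estimator is uniformly consistent along $p=\lceil n^a\rceil$, then (C1) is false.
\end{restated}
\begin{proof}
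Fix $k\ge3$, let $m=\binom k2$, and consider a graph with $N$ vertices and at least one edge. An \emph{item} is a map $\phi$ from a two-element subset of $\{1,\ldots,k\}$ onto an edge. Two items \emph{conflict} if they differ at a common point of their domains. Distinct items with the same domain conflict. So a conflict-free family has at most $m$ items, and one with $m$ items exists if and only if the graph has a $k$-clique.

Give each item $\nu$ coordinates of $Y$, where $\nu$ is a large integer depending only on $k,K,s$. Choose $i$ uniformly from $\{1,\ldots,k\}$. Independently, give the vertices pairwise independent uniform signs $h(\cdot)$, for instance by applying a random parity function to distinct nonzero binary labels. On the coordinates of $\phi$, let $Y_j=h(\phi(i))$ if $i$ is in the domain of $\phi$, and $Y_j=0$ otherwise. Then $\E Y_j=0$ and $\E|Y_j|=2/k$. Coordinates of conflicting items have opposite signs with probability at least $1/(2k)$. Other pairs of coordinates never have opposite signs.

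Let $v_+$ and $v_-$ be the total weights of the coordinates with $Y_j=1$ and $Y_j=-1$. Let $\bar v_\phi$ be the total weight of item $\phi$, and let $Q=\sum\bar v_\phi\bar v_\psi$, summed over ordered conflicting pairs. Since $\min\{v_+,v_-\}\ge v_+v_-/s$,
\begin{equation}\label{eq:conflict}
F(\bv)=\frac2k\|\bv\|_1-2\,\E\min\{v_+,v_-\}\le\frac2k\|\bv\|_1-\frac{Q}{2ks}.
\end{equation}
Take $\eta=2ksK^2/\nu$, $\beta=\alpha/4+2\eta/k$ and $\lambda=(\alpha-\beta)/2$. For large $\nu$ we have $\eta\le1/(18K)$, $1/8\le\beta\le\alpha/2$ and $1/8\le\lambda\le K^2$.

Suppose that there is no $k$-clique. The theorem of \citet{motzkin} states that, for a graph with adjacency matrix $B$ and independence number $\iota$, every $x\ge0$ satisfies $x^\top(I+B)x\ge\|x\|_1^2/\iota$. For the conflict graph this gives $\|\bar\bv\|_2^2+Q\ge\rho^2/(m-1)$. Also $\|\bv\|_2^2\ge\|\bar\bv\|_2^2/\nu$ and $\eta/(2ks)\ge\lambda/\nu$. By \eqref{eq:budget} and \eqref{eq:conflict}, every $\bw\in\cW$ satisfies
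\[
H(\bw)\le\alpha+\beta\rho-\frac{\lambda\rho^2}{\nu(m-1)}\le\alpha+\beta(s-1)-\frac{\lambda(s-1)^2}{\nu(m-1)}=:H_1.
\]
The second inequality holds because the middle expression increases in $\rho\in[0,s-1]$ when $\nu$ is large.

Suppose that there is a $k$-clique. Let $w_0=1-x$, and spread weight $s-1+x$ evenly over the $\nu m$ coordinates of a conflict-free family of $m$ items. The equation $\|\bw\|_2=1$ has a solution $x=(s-1)^2/(2\nu m)+O(\nu^{-2})$. For this vector $F(\bv)=2\|\bv\|_1/k$, so
\[
H(\bw)=\alpha+\beta(s-1)-2\lambda x\ge H_1+\frac{(s-1)^2}{8\nu m^2}-O(\nu^{-2}).
\]
Moreover $18Ks\eta^2=O(\nu^{-2})$, and all implied constants depend only on $k,K,s$. We can therefore fix $\nu$ and $\epsilon>0$, independently of the graph, so that $\max_{\cW}H-\epsilon-18Ks\eta^2>H_1$.

Take the least $n$ with $p=\lceil n^a\rceil\ge1+\nu mN^2$. Pad $X$ with zero coordinates to dimension $p$, which does not affect $V$. Run the estimator on $n$ simulated observations, discard the weights of the added coordinates, and report a clique if $H(\hat\bw)>H_1$. A clique is never reported falsely. By \eqref{eq:transfer} and uniform consistency, an existing clique is reported with probability at least $2/3$ once $N$ exceeds a constant depending on $k$. Smaller graphs are handled by exhaustive search. Since $p=O_k(N^2)$ and $n=O_k(N^{2/a})$, the running time is $O_k(N^b)$ with $b$ independent of $k$.
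\end{proof}

For Theorem \ref{thm:lower} we need a standard consequence of (C2), obtained by the degree reduction of \citet{papadimitriou}.

\begin{lemma}\label{lem:gap}
Under (C2), there are $\delta\in(0,1)$ and an integer $d$ such that no randomized algorithm solves the following problem in time $O(2^{\delta N})$ with error probability at most $1/3$. The input is an integer $q\in[N,dN]$ and a list of constraints $\sigma_{i_\ell}\sigma_{i'_\ell}=\chi_\ell$ on $\sigma\in\{\pm1\}^N$, where $i_\ell\ne i'_\ell$, $\chi_\ell\in\{\pm1\}$, and each variable occurs at most $d$ times. The task is to decide whether the largest number of simultaneously satisfiable constraints equals $q$ (YES) or is at most $(1-\delta)q$ (NO).
\end{lemma}
\begin{proof}
Give each of the $m$ clauses five new variables, so that $N=5m$. Three stand for its literals, one stands for the constant ``false'', and one is free. Impose $\sigma_i\sigma_{i'}=-1$ on all ten pairs. With the best value of the free variable, six of these constraints hold if the other four variables are not all equal, and four hold otherwise.

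Form one group from the occurrences of each Boolean variable, and one from the copies of ``false''. On each group place a multigraph of bounded degree in which every set $S$ of at most half the vertices has at least $4|S|$ outgoing edges. Such expanders can be constructed in polynomial time for every size (\citealp{dinur07}, after repeating edges). On each edge impose the constraint that its endpoints are consistent, taking negations into account. Let $E_0$ be the number of these edges. Each variable now occurs at most $d$ times, for an absolute constant $d$.

Flipping an inconsistent minority $S$ of a group gains at least $4|S|$ constraints and loses at most $4|S|$. So some optimal assignment is consistent. The optimum is then $q-2m'$, where $q=E_0+6m\in[N,dN]$ and $m'$ is the least number of violated clauses. The lemma follows with $\delta=\delta_0/(5d)$.
\end{proof}

\begin{restated}{Theorem \ref{thm:lower}}
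Under (C2), and for $t(p)$ as in Section \ref{sec:main}, no estimator with running time $O(p^t)$ guarantees $\cE(\hat\theta)\le c\kappa M^2/(K^3t)$ with probability $2/3$ under (A1) for all large $p$.
\end{restated}
\begin{proof}
Suppose that such an estimator exists. We use it to solve the problem of Lemma \ref{lem:gap} for all large $N$.

\emph{Step 1: the distribution.} Let $c_1\in(0,\delta/8]$ be a constant to be fixed in Step 4. The sequence $t(p)\log p$ tends to infinity, and eventually its consecutive ratios are at most 3. By scanning upward we can therefore find $p$ with
\[
c_1N/4\le t\log p\le c_1N.
\]
Put $L=\log((p-1)/N)$. Since $N\le4\sqrt p\log p/c_1$, we have $\frac13\log p\le L\le\log p$ for large $N$. Thus
\begin{equation}\label{eq:L}
L\to\infty,\qquad\frac{c_1}{12t}\le\frac LN\le c_1.
\end{equation}

Let $g_{\ell j}$ be independent uniform signs. Form the $N\times(p-1)$ matrix whose $j$th column is
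\[
y^{(j)}=\frac1d\sum_\ell g_{\ell j}\bigl(\be_{i_\ell}+\chi_\ell\be_{i'_\ell}\bigr),
\]
where $\be_i$ are the standard basis vectors. Its entries lie in $[-1,1]$. Given this matrix, let $Y$ be a uniformly chosen row multiplied by a uniform sign.

The number $\sigma_{i_\ell}+\chi_\ell\sigma_{i'_\ell}$ is $\pm2$ if constraint $\ell$ holds, and zero otherwise. So $\langle\sigma,y^{(j)}\rangle=2S_j(\sigma)/d$, where $S_j(\sigma)$ is a sum of independent signs, one for each constraint that $\sigma$ satisfies. These sums are independent over $j$, and
\begin{equation}\label{eq:F}
F(\bv)=\frac{2}{dN}\max_{\sigma\in\{\pm1\}^N}\sum_jv_jS_j(\sigma).
\end{equation}
Define $\gamma=2\sqrt{2Lq}/(dN)$. By \eqref{eq:L} and $N\le q\le dN$, we have $8L/(d^2N)\le\gamma^2\le1$.

\emph{Step 2: NO instances.} Put $q'=(1-\delta)q$, $\tau=\sqrt{2Lq'}$ and $Z_j=(S_j(\sigma)-\tau)_+^2/(4q')$. For every $\sigma$ and $z\ge0$, Hoeffding's inequality gives $\Prob(Z_j>z)\le e^{-L-2z}$. Hence $\E e^{Z_j}\le1+e^{-L}$, and
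\[
\E\exp\Bigl(\sum_jZ_j\Bigr)\le\exp\bigl((p-1)e^{-L}\bigr)=e^N.
\]
By Markov's inequality and a union bound, with probability at least $1-(2/e)^N$ we have $\sum_jZ_j\le2N$ for all $\sigma$. On this event, $\sum_j(S_j(\sigma)-\tau)_+^2\le8dN^2$. Then \eqref{eq:F} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:no}
F(\bv)\le(1-\delta/2)\gamma\|\bv\|_1+6\|\bv\|_2\qquad\text{for all }\bv\ge0.
\end{equation}

\emph{Step 3: YES instances.} Fix $\sigma$ satisfying exactly $q$ constraints, and write $S=S_j(\sigma)$. Put $x=\sqrt{2L}-2>0$ and $\lambda=x/\sqrt q$. Under the tilted law with density $e^{\lambda S}/\cosh^q\lambda$, the sum $S$ has mean $q\tanh\lambda$ and variance at most $q$. So the event
\[
\Omega=\{|S-q\tanh\lambda|\le2\sqrt q\}
\]
has tilted probability at least $3/4$. Since $\lambda\tanh\lambda-\log\cosh\lambda=\int_0^\lambda z\cosh^{-2}z\,dz\le\lambda^2/2$, changing back to the original law gives
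\[
\Prob(\Omega)\ge\tfrac34e^{-x^2/2-2x}=\tfrac34e^{2-L}\ge5e^{-L}.
\]
On $\Omega$, the bounds $\tanh\lambda\ge\lambda-\lambda^3/3$ and $L/q\le\delta/8$ show that, for large $N$,
\[
S\ge\sqrt{2Lq}\Bigl(1-\frac4{\sqrt{2L}}-\frac{2L}{3q}\Bigr)\ge(1-\delta/4)\sqrt{2Lq}.
\]
The number of columns for which $\Omega$ occurs is binomial with mean at least $5N$. By Chebyshev's inequality, with probability at least $1-1/N$ there is a set $J$ of $N$ such columns. By \eqref{eq:F},
\begin{equation}\label{eq:yes}
F(\bv)\ge(1-\delta/4)\gamma\|\bv\|_1\qquad\text{for all }\bv\ge0\text{ supported on }J.
\end{equation}

\emph{Step 4: the test.} Let $c_2=\delta/(720K)$, and choose a power of two $\eta$ with
\[
\frac{c_2\gamma(s-1)}{2s}\le\eta\le\frac{c_2\gamma(s-1)}{s}.
\]
Then $\eta\le1/(18K)$. Define
\[
\beta=\frac\alpha4+(1-\delta/2)\eta\gamma\le\frac\alpha2,\qquad H_1=\alpha+\beta(s-1),\qquad\Delta=\frac{\delta(s-1)\eta\gamma}{4}.
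\]
Run the estimator on observations from \eqref{eq:model}, and let $\epsilon=c\kappa M^2/(K^3t)=4c\kappa/(Kt)$.

If \eqref{eq:no} holds, then \eqref{eq:budget} gives
\[
H(\hat\bw)\le H_1-\tfrac18\|\hat\bv\|_2^2+6\eta\|\hat\bv\|_2\le H_1+72\eta^2.
\]
If \eqref{eq:yes} holds, consider the vector with $w_0=1-(s-1)^2/N$ and with weight $(s-1)/N$ on each coordinate of $J$. It lies in $\cW$ for large $N$, and its value of $H$ is at least $H_1+\Delta-2K^2(s-1)^2/N$. By \eqref{eq:transfer}, with probability at least $2/3$,
\[
H(\hat\bw)\ge H_1+\Delta-\frac{2K^2(s-1)^2}{N}-18Ks\eta^2-\epsilon.
\]

We check that each of the four error terms is at most $\Delta/5$. Both $72\eta^2$ and $18Ks\eta^2$ are at most $36Ks\eta^2\le\Delta/5$, by the choice of $c_2$. For the other two, note that
\[
\Delta\ge\frac{\delta c_2\kappa\gamma^2}{8}\ge\frac{\delta c_2\kappa}{d^2}\,\frac LN\ge\frac{\delta c_1c_2\kappa}{12d^2t}.
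\]
As $L\to\infty$, we get $2K^2(s-1)^2/N\le\Delta/5$ for large $N$. We get $\epsilon\le\Delta/5$ by taking $c$ to be a small absolute multiple of $\delta^2c_1/d^2$.

Comparing $H(\hat\bw)$ with $H_1+3\Delta/10$, to precision $\Delta/20$, therefore gives the correct answer with probability at least $2/3-o(1)$. A majority of three independent runs has error probability below $1/3$. For large $N$ the whole procedure takes time at most $p^{C_0t}\le e^{C_0c_1N}$, where $C_0$ is absolute. With $c_1=\min\{\delta/8,\delta/(2C_0)\}$, this is at most $2^{\delta N}$, contradicting Lemma \ref{lem:gap}.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{restated}{Lemma \ref{lem:unif}}
Under (A1) with $M=1$, we have $\sup_\Theta|G_n-G|\le CKs\sqrt{\log(2p/u)/n}$ with probability at least $1-u$.
\end{restated}
\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $1-u/2$ all $p$ empirical variances are within $C\sqrt{\log(2p/u)/n}$ of their population values. This controls the first term of $G_n-G$.

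For the second term, let $\varepsilon_i$ be independent uniform signs. The minimum of $K$ numbers is 1-Lipschitz for the Euclidean norm. The vector contraction inequality of \citet{maurer} therefore gives
\begin{align*}
\E\sup_\Theta\sum_i\varepsilon_i\min_{a\in A}\|X_i-a\|_{\bw}^2
&\le\sqrt2K\,\E\sup_{\bw\in\cW,\,a\in[-1,1]^p}\sum_i\varepsilon_i\|X_i-a\|_{\bw}^2\\
&\le\sqrt2Ks\,\E\max_j\Bigl(\Bigl|\sum_i\varepsilon_iX_{ij}^2\Bigr|+2\Bigl|\sum_i\varepsilon_iX_{ij}\Bigr|+\Bigl|\sum_i\varepsilon_i\Bigr|\Bigr)\\
&\le8Ks\sqrt{n\log(2p)}.
\end{align*}
The functions $\min_{a\in A}\|\cdot-a\|_{\bw}^2$ take values in $[0,4s]$. Symmetrization and the bounded difference inequality, applied in each direction, finish the proof.
\end{proof}

For a partition $\cP$ of the sample into $K$ possibly empty cells, let $b_j(\cP)\in[0,1]$ be the empirical between-cluster variance of coordinate $j$. Then
\[
G_n^*:=\max_\Theta G_n=\max_{\bw\in\cW,\,\cP}\langle\bw,\bb(\cP)\rangle.
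\]
If $A$ lists the cell means of $\cP$, with $0$ for empty cells, then $G_n(\bw,A)\ge\langle\bw,\bb(\cP)\rangle$. We call a partition \emph{$\tau$-Voronoi} for $(\bw,A)$ if it assigns each observation to a center whose squared $\bw$-distance is within $\tau$ of the smallest.

The next lemma is deterministic in the data. Its proof includes the margin inequality \eqref{eq:margin}, a quantitative form of the fact that optimal quantizers put no mass on cell boundaries \citep{graf}.

\begin{lemma}\label{lem:sparse}
Let $t\ge1$ be an integer. There are a maximizer $(\bw,A)\in\Theta$ of $G_n$ and vectors $\bw^{(1)},\bw^{(2)}\ge0$, each with at most $t+1$ nonzero entries and $\ell_1$ norm at most $s$, such that
\begin{itemize}
\item[(i)] $\bw^{(1)}\in\cW$ and $G_n(\bw^{(1)},A)\ge G_n^*-6s(s-1)^2/t$;
\item[(ii)] every partition $\cP'$ that is $\tau$-Voronoi for $(\bw^{(2)},A)$ satisfies $\langle\bw,\bb(\cP')\rangle\ge G_n^*-2\tau-CK^2s/t$.
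\end{itemize}
\end{lemma}
\begin{proof}
Choose an optimal partition $\cP=\{C_1,\ldots,C_K\}$, and let $A$ list its cell means. Since $\bb(\cP)\ge0$, the optimal $\bw$ can be taken to be a nonzero extreme point of $\cW$. Such a point has $\|\bw\|_2=1$. Otherwise it would be a nonzero vertex of the simplex $\{\bw\ge0:\|\bw\|_1\le s\}$, and these vertices have norm $s>1$. By optimality, $\cP$ is $0$-Voronoi for $(\bw,A)$.

Order the coordinates so that $w_1\ge w_2\ge\cdots$. Then $w_1\ge\|\bw\|_2^2/\|\bw\|_1\ge1/s$, and
\[
\rho:=\sum_{j>1}w_j\le s-1/s\le\min\{s,2(s-1)\}.
\]
If $\rho=0$, take $\bw^{(1)}=\bw^{(2)}=\bw$. Otherwise divide $[0,\rho]$ into consecutive intervals of lengths $w_2,\ldots,w_p$. Independently for $1\le\ell\le t$, draw a uniform point of $[(\ell-1)\rho/t,\ell\rho/t]$, and let $J_\ell$ be the index of the interval containing it. Put
\[
\bw'=w_1\be_1+\frac\rho t\sum_{\ell=1}^t\be_{J_\ell}.
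\]
Then $\E\bw'=\bw$, $\|\bw'\|_1\le s$ and $\E\|\bw'-\bw\|_2^2\le\rho^2/t$.

(i) The quantity $\langle\bw,\bw'-\bw\rangle$ is the error of a Riemann sum of mesh $\rho/t$ for a monotone function with values in $[0,\rho]$. It is therefore always at most $\rho^2/t$. With $\zeta=\max\{1,\|\bw'\|_2\}$, we get $\zeta^2\le1+2\rho^2/t+\|\bw'-\bw\|_2^2$, and so $\E\zeta\le1+3\rho^2/(2t)$. Now $\bw'/\zeta\in\cW$, and
\[
\E\langle\bw'/\zeta,\bb(\cP)\rangle\ge G_n^*-s\,\E(\zeta-1)\ge G_n^*-\frac{6s(s-1)^2}{t}.
\]
Some realization of $\bw'/\zeta$ serves as $\bw^{(1)}$.

(ii) Let $P_n$ be the empirical measure. Fix $k\ne l$, and put
\[
D=\|a_k-a_l\|_{\bw},\qquad m(x)=\|x-a_l\|_{\bw}^2-\|x-a_k\|_{\bw}^2.
\]
Then $m\ge0$ on $C_k$, and $m=0$ if $D=0$. For $D>0$ and $h>0$, we claim that
\begin{equation}\label{eq:margin}
\pi:=P_n(x\in C_k:m(x)\le h)\le4h/D^2.
\end{equation}
To see this, move these observations to cell $l$, and move $a_l$ to $a_l+\lambda(a_k-a_l)$ with $\lambda=\pi/2$. The contribution of $C_l$ to the mean squared distance grows by $P_n(C_l)\lambda^2D^2$. The squared distance of a moved observation changes by $(1-\lambda)m(x)-\lambda(1-\lambda)D^2$. Since $P_n(C_l)+\pi\le1$, the total change is at most
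\[
\lambda^2D^2+\pi h-\pi\lambda D^2=\pi h-\pi^2D^2/4.
\]
By optimality this is nonnegative, which proves \eqref{eq:margin}.

Define $m'$ as $m$, but with $\bw'$ in place of $\bw$. We have
\[
|(x_j-a_{lj})^2-(x_j-a_{kj})^2|\le4\min\{1,|a_{kj}-a_{lj}|\}.
\]
So $m'(x)-m(x)$ is a sum of $t$ independent centered variables, each bounded by $8\rho/t$, with total variance at most $16\rho D^2/t$. For $x\in C_k$, Bernstein's inequality gives
\[
\Prob\bigl(m'(x)\le m(x)/2\bigr)\le\exp\Bigl(-\frac{t\,m(x)^2}{C\rho D^2}\Bigr)+\exp\Bigl(-\frac{t\,m(x)}{C\rho}\Bigr).
\]
Multiply by $m(x)$ and integrate over $C_k$ with respect to $P_n$. The second term contributes at most $C\rho/t$. For the first term, put $h=D\sqrt{\rho/t}$ and split $C_k$ according to $(i-1)h\le m<ih$. By \eqref{eq:margin}, its contribution is at most
\[
\sum_{i\ge1}ih\,e^{-(i-1)^2/C}\,\frac{4ih}{D^2}\le\frac{C\rho}{t}.
\]
Summing over pairs, we find a realization $\bw^{(2)}$ of $\bw'$ for which
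\[
\Xi:=\sum_{k\ne l}\int_{C_k}m_{kl}\,\mathbb I(m'_{kl}\le m_{kl}/2)\,dP_n\le\frac{CK^2s}{t}.
\]
If $\cP'$ assigns $x\in C_k$ to $a_l$, then $m'_{kl}(x)\le\tau$. So either $m_{kl}(x)\le2\tau$ or $m'_{kl}(x)\le m_{kl}(x)/2$. Passing from $\cP$ to $\cP'$ with the centers held fixed thus raises the mean squared $\bw$-distance by at most $2\tau+\Xi$. Replacing the centers by the new cell means can only lower it.
\end{proof}

\begin{restated}{Theorem \ref{thm:upper}}
Under (A1) with $M=1$, for $1\le t\le p$ and $p\ge s/\kappa$, excess risk $CK^2\kappa/t+CKs\sqrt{\log(2p/u)/n}$ is attainable with probability $1-u$ in time $O(n^Cp^{CKt})$.
\end{restated}
\begin{proof}
Round the data to precision $1/n$, which changes $G_n$ by at most $Cs/n$ on $\Theta$. Enumerate all pairs $(\tilde\bw,\tilde A)$ supported on a common set of at most $t+1$ coordinates, for which the entries of $\tilde\bw/s\in[0,1]^p$ and of the centers in $[-1,1]^p$ are multiples of $p^{-3}$. There are at most $p^{CKt}$ pairs. For each pair, form a $0$-Voronoi partition $\cP'$ of the sample. Compute its cell means, and find weights that maximize $\langle\cdot,\bb(\cP')\rangle$ over $\cW$ to within $s/n$. This is a convex problem that is solvable in polynomial time. Return the weights and means with the largest value of $G_n$.

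Consider either pair $(\bw^{(i)},A)$ from Lemma \ref{lem:sparse}. Rounding it to the grid, with the weights rounded down, changes each squared distance by at most $4sp^{-2}+4sp^{-3}$. So one of the enumerated partitions is $\tau$-Voronoi for this pair, with
\[
\tau=16sp^{-2}\le16\kappa/t.
\]
If $s\le2$, use part (i). The corresponding partition satisfies
\[
\langle\bw^{(1)},\bb(\cP')\rangle\ge G_n(\bw^{(1)},A)-\tau\ge G_n^*-40\kappa/t.
\]
If $s>2$, then $s\le4\kappa$, and part (ii) gives $\langle\bw,\bb(\cP')\rangle\ge G_n^*-CK^2\kappa/t$. In both cases $G_n(\hat\theta)\ge G_n^*-CK^2\kappa/t-Cs/n$, and Lemma \ref{lem:unif} completes the proof.
\end{proof}

In Theorem \ref{thm:equiv}, (a) trivially implies (b). One implication remains.

\begin{restated}{Theorem \ref{thm:equiv}, (c)$\Rightarrow$(a)}
If (C1) is false, some polynomial-time estimator is uniformly consistent whenever $\log p/n\to0$.
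\end{restated}
\begin{proof}
By repeating the decision algorithm and deleting vertices one at a time, we can also \emph{find} an existing $k$-clique with probability at least $1/2$. The exponent of the running time is still independent of $k$. Round the data to precision $1/n$ as before. Constants in $O(\epsilon)$ below depend only on $K$ and $s$.

Fix $\epsilon$ with $1/\epsilon$ an integer. We first construct an algorithm $\mathcal A_\epsilon$ that, on every data set, returns an $O(\epsilon)$-maximizer of $G_n$ with probability at least $1/4$. Its running time will be $O_\epsilon((np)^{b'})$, with $b'$ independent of $\epsilon$.

Resample $n_0=\lceil\epsilon^{-2}\log(2p)\rceil$ rows of the data with replacement, and round their entries to the $g=2/\epsilon+1$ multiples of $\epsilon$ in $[-1,1]$. Let $\tilde G$ be the resulting criterion. By Lemma \ref{lem:unif} applied to the empirical distribution, $\sup_\Theta|\tilde G-G_n|=O(\epsilon)$ with probability at least $1/2$. By Lemma \ref{lem:sparse}(i), $\tilde G$ has an $O(\epsilon)$-maximizer that uses at most $r=1/\epsilon+1$ features. On any given $r$ features, a grid search maximizes $\tilde G$ to within $\epsilon$ with $O_\epsilon(1)$ evaluations. We may therefore assume $p\ge r$, and the task is to find suitable features.

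Split the $n_0$ rows into $B$ possibly empty blocks, each of size at most $\max\{1,\log p/(r\log g)\}$, where $B$ depends only on $\epsilon$. An $r$-tuple of distinct features determines, in each block, a table with $r$ columns. It also determines the histogram of the rows of that table. Each block has at most $\max\{p,g^r\}$ possible tables, and the number of possible lists of $B$ histograms is at most $(n_0+1)^{Bg^r}=O_\epsilon(p)$.

For each list, build a graph with $r+B$ classes of vertices. The first $r$ classes are copies of $\{1,\ldots,p\}$. The class of a block consists of all tables with the histogram listed for that block. Join any two vertices from different classes, with two exceptions:
\begin{itemize}
\item two copies of the same feature;
\item feature $j$ in class $\ell\le r$, and a table whose $\ell$th column differs from feature $j$ on its block.
\end{itemize}
The graph has $O_\epsilon(p)$ vertices. Its cliques of size $r+B$ correspond exactly to the tuples that realize the list. Search each graph for such a clique, run the grid search on each tuple found, and return the result with the largest $\tilde G$. Tuples with the same list have the same empirical distribution, and hence the same optimal value. So only the search for the list of a best tuple needs to succeed. This gives $\mathcal A_\epsilon$.

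To combine these algorithms into one, we use the universal search of \citet{levin}. Run each of the first $n$ randomized Turing machines $n$ times on the data, stopping each run after $(np)^{b'+1}$ steps. Among the outputs in $\Theta$, return one with the largest $G_n$, or any feasible point if there are none. This takes polynomial time. For each fixed $\epsilon$ and all large $n$, the machine $\mathcal A_\epsilon$ is included and finishes in time. The output is then an $O(\epsilon)$-maximizer of $G_n$ with probability at least $1-(3/4)^n$. Lemma \ref{lem:unif} gives uniform consistency when $\log p/n\to0$.
\end{proof}

\subsection{Proof for general distance}

\begin{restated}{Corollary \ref{cor:general}}
Both lower bounds hold for \eqref{eq:general} with $d_j(x,x')=(x_j-x_j')^2$, provided that $\Pi$ contains the Euclidean Voronoi partitions with cell probabilities at least $1/(2K)$.
\end{restated}
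\begin{proof}
For these $d_j$, the objective \eqref{eq:general} is twice the weighted between-cluster variance. It is therefore at most $2V(\bw)$ for every partition.

Under \eqref{eq:model}, fix $\bw\ne0$, and let $\mathbf f=(w_ju_j)_j$ and $D=\|\bu\|_{\bw}^2$. The nearest-center partition for $(\bw,A_0)$ is cut out by the parallel hyperplanes $\langle x,\mathbf f\rangle=(z_l+1)D$, for $l<K$. It is thus the Euclidean Voronoi partition of the points $z_lD\mathbf f/\|\mathbf f\|_2^2$. Each cell contains an atom of mass at least $1/(2K)$, so this partition belongs to $\Pi$. Its objective value is at least $2H(\bw)$.

Hence excess risk at most $\epsilon$ for \eqref{eq:general} implies $V(\hat\bw)\ge\max_{\cW}H-\epsilon$. This is the only property of the estimator used in either reduction, and it involves only $\hat\bw$.
\end{proof}

\end{document}
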